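# A Sharp Analysis of the Sampling Interval in Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for Model-based Reinforcement Learning with deterministic transitions usually need a Bellman contraction. Fan and Ramadge obtain one by shortening the sampling interval $\Delta$, which also shortens the physical horizon. We determine what a small $\Delta$ achieves at a fixed physical horizon, for Lipschitz models and data of bounded density. Let $\epsilon$ be the $\ell_2$ loss per unit time. In state dimension three or more, the loss certifies the cumulative reward for a time $\Theta(\log\frac1\epsilon)$, however small $\Delta$ is. In dimension two, it certifies a time $\Theta(\log\frac1\epsilon+\log^2\frac1{\epsilon+\Delta})$. Both lower bounds hold for uniformly accurate models. For a position–velocity system with one degree of freedom, the certified time is at least a power of $1/(\epsilon+\Delta)$.

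## 1 Introduction

Model-based Reinforcement Learning (MBRL) fits a transition model to one-step data and evaluates policies on long model rollouts. A basic question is how long a rollout the one-step loss can justify.

Fan and Ramadge (2020) answer this for deterministic transitions when the learned Bellman flow operator is a contraction in Wasserstein distance. Their condition is $\gamma\eta<1$, where $\gamma$ is the discount factor and $\eta$ is a closed-loop Lipschitz constant. From the laws of motion they derive $\eta=1+O(\Delta)$, and they conclude that faster sampling restores the contraction and lowers the model error. This is correct for fixed $\gamma$. However, a rollout lasts $\Delta/(1-\gamma)$ units of physical time, and the condition holds only while that duration is $O(1)$. Whether fast sampling helps on longer tasks is left open.

Our main contribution is an answer with matching upper and lower bounds. We assume that the real occupancy measure has bounded density, which excludes data concentrated on an unstable equilibrium. In dimension three or more, fast sampling gains at most a constant factor in the horizon. In the plane it gains more exactly when $\log(1/\Delta)\gg\sqrt{\log(1/\epsilon)}$, and the gain stops at horizon $\log^2(1/\epsilon)$.

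The intuition is geometric. Planar trajectories cannot cross, so a real rollout and a model rollout rarely separate while they are moving. They must first slow almost to rest and then accelerate again. A Lipschitz system needs both area and time to accelerate, and balancing these costs gives the squared logarithm. Below the length of one step, a sampled system can use its position as a clock. At those scales it behaves like a three-dimensional system, which explains the role of $\Delta$.

## 2 Preliminaries

The state space is $\mathbb R^d$. The real transition $T(s,a)$ and the learned transition $\hat T(s,a)$ are deterministic, while the sampling policy $\pi_D$ may be stochastic. For a fixed initial distribution, the cumulative reward and the real occupancy measure are

$$R(\pi_D,T)=\mathbb E\sum_{n\ge0}\gamma^nr(s_n,a_n),\qquad \rho=(1-\gamma)\sum_{n\ge0}\gamma^n\,\mathrm{Law}(s_n).$$

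The model loss is $\epsilon_{\ell_2}=\mathbb E_{s\sim\rho,\,a\sim\pi_D(\cdot|s)}|T(s,a)-\hat T(s,a)|$. We write $|\cdot|$ for both the Euclidean norm and Lebesgue measure. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.1 Sampling Interval and Physical Horizon

Write $\hat T(s,a)=s+\Delta\hat f(s,a)$, and define the **physical horizon** $\iota=\Delta/(1-\gamma)$. Throughout, $\epsilon,\Delta\in(0,1/2]$, $\iota\ge1$ and $\Lambda\ge2$.

**Assumption 1.**

- **(1.1)** The law of $\hat f(s,a)$ under $a\sim\pi_D(\cdot|s)$ is supported in the unit ball and is 1-Lipschitz in $s$ for the Wasserstein distance $W_1$.
- **(1.2)** The mean reward $\bar r(s)=\mathbb E_{a\sim\pi_D(\cdot|s)}r(s,a)$ is 1-Lipschitz with values in $[0,1]$.
- **(1.3)** The measure $\rho$ is supported in $[0,1]^d$ and has density at most $\Lambda$.
- **(1.4)** The loss per unit time is at most $\epsilon$, that is, $\epsilon_{\ell_2}\le\epsilon\Delta$.

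The unit constants are choices of scale. In particular, (1.1) holds in suitable time units when $\hat f$ is bounded and Lipschitz and $\pi_D$ is a projected Gaussian policy of the kind Fan and Ramadge consider. We assume no regularity of $T$ and no lower bound on the density.

By (1.1), we may take $\eta=1+\Delta$, so the contraction condition reads $\iota<1/\gamma$. The same parameter appears in Theorem 4 of Fan and Ramadge, which requires $\iota<1$. Our interest is in large $\iota$.

### 2.2 Worst-case Error

Define

$$\mathcal E_d(\epsilon,\Delta,\iota)=\sup\ (1-\gamma)\,|R(\pi_D,T)-R(\pi_D,\hat T)|,$$

where the supremum is over all instances satisfying Assumption 1. Given a tolerance, the **certified horizon** $\iota_d^\star(\epsilon,\Delta)$ is the infimum of the $\iota\ge1$ for which $\mathcal E_d$ exceeds it.

## 3 Related Work

Asadi et al. (2018) bound the value error of uniformly accurate Lipschitz models under a contraction condition. Fan and Ramadge (2020, Theorem 3) work with the expected loss. In our notation, their argument gives

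$$\mathcal E_d\le\frac{\gamma\iota\,\epsilon}{1-\gamma\iota}\qquad(\gamma\iota<1).\tag{1}$$

The recent Wasserstein guarantee of Dann et al. (2026) assumes a Lipschitz value function. Lobel and Parr (2024) give the optimal simulation lemma in total variation, a distance that the $\ell_2$ loss does not control.

Without a contraction, Maran et al. (2023) show that value functions are Hölder continuous with every exponent below

$$\min\Big\{1,\frac{\log(1/\gamma)}{\log\eta}\Big\}\asymp\frac1\iota.\tag{2}$$

They prove that this exponent is tight for imitation learning. It corresponds to a horizon of order $\log(1/\epsilon)$, which also appears in the Lyapunov-based certificates of Wang (2026). Since one unstable equilibrium already attains (2), that tightness says little about spread data. We show that the order $1/\iota$ survives (1.3) when $d\ge3$, and that fast sampling improves it to exactly the order $1/\sqrt\iota$ when $d=2$.

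Lutter et al. (2021) study the time step of learned models experimentally. Zhang et al. (2022) analyze its effect on Monte Carlo evaluation under a data budget. Neither bounds the compounding of model error.

The closest results on planar dynamics are those of Bonicatto and Marconi (2021). For a fixed autonomous divergence-free field, they prove that sensitivity grows linearly in time outside a small set. Their constant depends on the field in a non-explicit way. We need a bound that is uniform over the field and allows compression, random actions and persistent errors. Our examples show that no such bound can be polynomial.

Several tools are borrowed. Rotated vector fields as barriers go back to Duff (1953). Lemma 2 is a version of the porosity estimates of Jones and Makarov (1995) and Koskela and Rohde (1997), and its proof adapts their ideas. Lemma 3 is inspired by Whitney (1935) and Alberti et al. (2013). Lemma 4 uses the mixing flow of Alberti et al. (2019).

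## 4 Main Result

**Theorem 1.** *Let $G=\epsilon^{1/\iota}(\epsilon+\Delta)^{1/\sqrt\iota}$. Then*

$$c\,G^{C}\le\mathcal E_2(\epsilon,\Delta,\iota)\le C\Lambda\,G^{c},$$

*and for every $d\ge3$,*

$$c\,\epsilon^{C/\iota}\le\mathcal E_d(\epsilon,\Delta,\iota)\le C\,\epsilon^{c/\iota}.$$

**Corollary 1 (Certified Horizon).** *Fix $\Lambda$ and a sufficiently small tolerance. Up to constants depending only on these,*

$$\iota_2^\star\asymp\log\frac1\epsilon+\log^2\frac1{\epsilon+\Delta},\qquad \iota_d^\star\asymp\log\frac1\epsilon\quad(d\ge3).$$

The upper bound $C\epsilon^{c/\iota}$ is the standard one and holds in every dimension. The new parts are the planar upper bound (§4.1) and the lower bounds (§4.2). The Appendix contains all proofs.

### 4.1 MBRL in the Plane

Run a real rollout $s_n$ and a model rollout $\hat s_n$ from the same initial state. Put $X(t)=s_{\lfloor t/\Delta\rfloor}$ and $\hat X(t)=\hat s_{\lfloor t/\Delta\rfloor}$. A **$\zeta$-orbit** of a vector field $b$ is a $C^1$ curve $Z$ with $|\dot Z-b(Z)|\le\zeta$.

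#### 4.1.1 Fence Lemma and Escape Lemma

The first lemma keeps the rollouts together until they become slow. Its probability bound has no factor $e^{H}$.

**Lemma 1 (Fence).** *Let $d=2$, $H\ge1$, $u=(\epsilon+\Delta)^{1/14}$ and $K=\iota e^{4H/\iota}$. There is a deterministic smooth field $b$, bounded by 1 and 1-Lipschitz, such that the following holds with probability at least $1-CK\Lambda H^3u$. On $[0,2H]$ there are $u^6$-orbits $Z,\hat Z$ of $b$ within distance $u^6$ of $X,\hat X$ respectively, and*

$$|Z-\hat Z|\le u\ \text{ on }[0,\sigma],\qquad \sigma=\min\big\{H,\ \inf\{t:|b(Z(t))|\le u\}\big\}.$$

The second lemma says that few slow states can be left quickly. For a positive 1-Lipschitz function $\phi$ on $\mathbb R^2$, let $D(x,y)$ be the infimum of $\int|dz|/\phi(z)$ over paths from $x$ to $y$. This is the travel time under the speed limit $\phi$. Set $D_R(x)=\inf\{D(x,y):|y-x|\ge R\}$.

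**Lemma 2 (Escape).** *For $0<a<R\le1$ and $t>0$,*

$$\big|\{x\in[0,1]^2:\ \phi(x)\le a,\ D_R(x)\le t\}\big|\le C\exp\Big(-c\,\frac{\log^2(R/a)}t\Big).$$

**Theorem 2.** $\ \mathcal E_2(\epsilon,\Delta,\iota)\le C\Lambda(\epsilon+\Delta)^{c/\sqrt\iota}$.

#### 4.1.2 Application to the Laws of Motion

Fan and Ramadge's example has state $s=(x,v)$ and position update $x'=x+v\Delta+\frac12a\Delta^2$. With one degree of freedom and bounded acceleration, a change of units turns this into

$$|x'-x-\mu(v-v_0)\Delta|\le\Delta^2\tag{3}$$

for some $v_0$ and some $\mu\in(0,1]$. Such a system is slow only near the line $v=v_0$, so Lemma 1 suffices.

**Corollary 2.** *If $d=2$, Assumption 1 holds, and the real transitions satisfy (3), then*

$$(1-\gamma)\,|R(\pi_D,T)-R(\pi_D,\hat T)|\le C\Lambda\mu^{-1}\iota^4(\epsilon+\Delta)^{1/84}.$$

We have not optimized these exponents. What matters is that the exponent of the loss no longer decays with the horizon.

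### 4.2 Lower Bounds

#### 4.2.1 Two Constructions

The first construction slows a uniform stream by an exponential factor without compressing it. Let $\nabla^\perp\psi=(\partial_y\psi,-\partial_x\psi)$ and $e_1=(1,0)$. *Relative coordinates* on a square or interval identify it with $[0,1]^2$ or $[0,1]$ by translation and scaling.

**Lemma 3 (Slow Lanes).** *Let $0<w\le1/9$, $\lambda=(1-3w)/2$ and $J\ge1$ an integer. There is a $C^{1,1}$ function $\psi$ on $\mathbb R^2$, equal to $y$ outside the unit square, with $\partial_y\psi>0$ and $\|\nabla^2\psi\|_\infty\le Cw^{-2}$, such that:*

1. *The unit square contains $4^J$ squares of side $\lambda^J$, called leaves, on which $\nabla^\perp\psi=\lambda^Je_1$.*
2. *The ranges of $\psi$ on the leaves, called lanes, are subintervals of $[0,1]$ of length $\lambda^{2J}$ with disjoint interiors.*
3. *The orbit of $\nabla^\perp\psi$ that enters the unit square at relative height $y\in(0,1)$ of a lane crosses the corresponding leaf at relative height $y$. Its time from $x=0$ to $x=1$, averaged over lanes, is at most $1+CwJ/\sqrt{y(1-y)}$.*

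The second construction amplifies errors exponentially while preserving area, but it is time-dependent.

**Lemma 4 (Unmixing).** *There are universal $n_0$ and $c_*\in(0,1/3]$ with the following property. For each integer $n\ge n_0$ there are smooth planar fields $F(t,x),\hat F(t,x)$, compactly supported in $[1,n]\times(0,1)^2$, such that:*

1. *$\operatorname{div}_xF=0$ and $|F-\hat F|\le C5^{-n}$.*
2. *$|\nabla_xF|\le C$ and $|F|+|\partial_tF|\le C5^{t-n}$, and the same holds for $\hat F$.*
3. *There are a set $A\subset[0,1]^2$ with $|A|\ge c$ and intervals $U,V\subset[c_*,1-c_*]$ at distance at least $c_*$, such that by time $n$ the flow of $F$ carries $A$ into $[0,1]\times U$ and the flow of $\hat F$ carries $A$ into $[0,1]\times V$.*

#### 4.2.2 Error of Uniformly Accurate Models

**Theorem 3.** *For all $\epsilon,\Delta,\iota$,*

$$\text{(a) }\ \mathcal E_2\ge c\,\epsilon^{C/\sqrt\iota},\qquad\text{(b) }\ \mathcal E_2\ge c\,\epsilon^{C/\iota}\Delta^{C/\sqrt\iota},\qquad\text{(c) }\ \mathcal E_d\ge c\,\epsilon^{C/\iota}\quad(d\ge3).$$

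*In each example, $T$ also satisfies (1.1), and $|T-\hat T|\le\epsilon\Delta$ at every state.*

In (a), the real system stops inside the leaves while the model passes through. In (b), a row of cells, each one step long, runs Lemma 4 and moves the model rollouts to a different part of each lane. Lemma 3 then makes that difference macroscopic. In (c), a third coordinate serves as the clock for Lemma 4.

The examples ignore the action, so they apply to every policy. Each can also be read as the plant $\dot s=a$ under the sampled Lipschitz feedback $a=(T(s)-s)/\Delta$.

### 4.3 MBRL with Branched Rollouts

Branched rollouts start from $\rho$ and use a discount factor $\beta<\gamma$. If $P$ is the real closed-loop kernel, then $\rho P\le\rho/\gamma$. When $1-\beta\ge2(1-\gamma)$, the real branched occupancy measure is therefore at most

$$(1-\beta)\sum_{j\ge0}(\beta/\gamma)^j\rho\le2\rho.$$

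So our upper bounds apply to the transition mismatch term in Corollary 5 of Fan and Ramadge, with $(\epsilon,\Lambda,\iota)$ replaced by $(2\epsilon,2\Lambda,\Delta/(1-\beta))$. A contraction requires branches of duration $O(1)$. Corollary 1 keeps this term small for branches as long as the certified horizon.

## 5 Conclusion

At a fixed physical horizon, a short sampling interval can replace a Bellman contraction only in low dimension. We have determined its effect, up to constants in the exponents, for every $d\ge2$. Two questions remain: the best exponents in Corollary 2, and whether the laws of motion give any protection with two or more degrees of freedom.

## A Appendix

### A.1 Occupancy Bounds and the Standard Estimate

Fix $H\ge1$ and let $K=\iota e^{4H/\iota}$. Put $E_n=T(s_n,a_n)-\hat T(s_n,a_n)$. Since $1-\gamma=\Delta/\iota\le1/2$, we have $e^{-2n\Delta/\iota}\le\gamma^n\le e^{-n\Delta/\iota}$. The definition of $\rho$ then gives, for every Borel set $A$,

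$$\sum_{n\Delta\le2H}\mathbb E|E_n|\le K\epsilon,\qquad \mathbb E\int_0^{2H}1_A(X(t))\,dt\le K\Lambda\,|A\cap[0,1]^d|.\tag{4}$$

Truncating the discounted sum gives

$$(1-\gamma)|R(\pi_D,T)-R(\pi_D,\hat T)|\le e^{-H/\iota}+\max_{n\Delta\le H}|\mathbb E\bar r(s_n)-\mathbb E\bar r(\hat s_n)|.\tag{5}$$

**Fact 1.** *In every dimension, $\mathcal E_d\le3\epsilon^{1/(7\iota)}$.*

*Proof.* Take $H=\frac17\log(1/\epsilon)$. If $H<\iota$, the bound exceeds 1, so assume $H\ge\iota$. Let $d_n$ be the $W_1$ distance between the laws of $s_n$ and $\hat s_n$. By (1.1), $d_{n+1}\le(1+\Delta)d_n+\mathbb E|E_n|$. For $n\Delta\le H$, (4) gives $d_n\le e^HK\epsilon\le e^{6H}\epsilon=e^{-H}$. Apply (5). ∎

### A.2 Fences

*Proof of Lemma 1.* We may assume that $H^3u$ is below a small universal constant, since otherwise the claim is empty. Set

$$\zeta=u^6,\qquad\theta=4u^5,\qquad\omega=c_1u/H,$$

where $c_1$ is a small universal constant. By the preceding reduction, we may assume $\theta\le\omega$.

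**Step 1: both rollouts are close to $\zeta$-orbits.** The mean drift $b_0(s)=\mathbb E_{a\sim\pi_D(\cdot|s)}\hat f(s,a)$ is bounded by 1 and 1-Lipschitz. Let $b$ be a mollification with $|b-b_0|\le\zeta/2$. Define

$$M_n=\Delta\sum_{k<n}\big(\hat f(s_k,a_k)-b_0(s_k)\big),\qquad W=\Delta+\max_{n\Delta\le2H}|M_n|+\sum_{n\Delta\le2H}|E_n|.$$

Since $M_n$ is a martingale, Doob's inequality and (4) give $\mathbb EW\le C\sqrt{H\Delta}+K\epsilon\le CKHu^7$.

Let $\tilde X$ be the linear interpolation of the $s_n$, and put $Z(t)=s_0+\int_0^tb_0(\tilde X)$. Every step has length at most $W$, so $|\tilde X-X|\le W$. Summing the increments of $s_n$ gives $|Z-X|\le(2H+1)W$. Hence $|\dot Z-b_0(Z)|\le|\tilde X-Z|\le4HW$.

By Markov's inequality, $4HW\le\zeta/2$ except with probability $CKH^2u$. On that event $Z$ is a $\zeta$-orbit of $b$ within $\zeta$ of $X$. The same argument with $E_n=0$ gives $\hat Z$, and $\hat Z(0)=Z(0)$.

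**Step 2: the real orbit avoids the fences.** Identify $\mathbb R^2$ with $\mathbb C$. Take a square grid of spacing $\omega u/10$ in $[-1,2]^2$. For each grid point $z$ and each sign, define a *fence* $\Gamma:[-2H,1]\to\mathbb C$ by

$$\dot\Gamma=e^{\pm i\theta}b(\Gamma),\qquad\Gamma(0)=z.$$

Each fence is a $\theta$-orbit of length at most $3H$. The $3\theta$-neighborhood $\mathcal N$ of all fences is deterministic and has area at most $C(\omega u)^{-2}H\theta\le CH^3u$.

Suppose that $Z([0,H])$ meets some $\Gamma([-2H,0])$. By Grönwall's inequality, the two curves stay within $(e-1)(\theta+\zeta)$ for the next unit of time. So $X$ spends a unit of time in $\mathcal N$. By (4), this has probability at most $CK\Lambda H^3u$. Assume from now on that it does not happen. We may also assume $\sigma>0$.

**Step 3: coordinates along $Z$.** For $t\in[0,\sigma]$ and $|h|\le\omega$, put

$$B(t)=b(Z(t)),\quad P(t,h)=Z(t)+ihB(t),\quad p=\frac{\partial_tP}B,\quad q=\frac{b(P)}B.$$

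We have $u\le|B|\le1$ and $|\dot B|\le|\dot Z|\le2|B|$. Therefore $|p-1|\le3\omega$ and $|q-1|\le\omega$. In particular, $P$ is a local diffeomorphism whose inverse derivative has norm at most $2/u$.

A curve $t\mapsto P(t,h(t))$ has velocity $B(p+i\dot h)$. For $|\alpha|\le\theta$, this equals $\ell e^{i\alpha}b(P)$ with $\ell$ real exactly when

$$\dot h=g(t,h,\alpha):=\operatorname{Re}p\,\tan(\alpha+\arg q)-\operatorname{Im}p,\qquad \ell=\frac{\operatorname{Re}p}{\operatorname{Re}(e^{i\alpha}q)}.\tag{6}$$

The function $g$ is continuous and strictly increasing in $\alpha$. Also $|g|\le C\omega$ and $|\ell-1|\le C\omega$.

On the image of $P$ we have $|b|\ge u/2$, so there $|\dot{\hat Z}/b(\hat Z)-1|\le\theta/2$. In particular, $\dot{\hat Z}$ is transverse to $iB$. The implicit function theorem gives $C^1$ functions $\tau,h$ with $\tau(0)=h(0)=0$ and

$$\hat Z(\tau(t))=P(t,h(t)),\qquad \dot h=g(t,h,\alpha(t)),\quad|\alpha(t)|<\theta,\quad|\dot\tau-1|\le C\omega.$$

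They continue until $t=\sigma$ or $|h|=\omega$. If $|h|$ never reaches $\omega$, then on $[0,\sigma]$

$$|\hat Z(t)-Z(t)|\le2|\tau(t)-t|+\omega\le C\omega H\le u,$$

as required.

**Step 4: separation would force contact with a fence.** Suppose $|h|$ first reaches $\omega$ at time $t_1$. We treat $h(t_1)=\omega$; the other case uses $-\theta$. Since $|\dot h|\le C\omega$, there is a universal $a>0$ with $t_1\ge2a$ and $h\ge\omega/2$ on $[t_1-2a,t_1]$.

Choose a grid point $z$ within $\omega u/10$ of $P(t_1-a,\omega/4)$. Lift the segment between these two points through $P$. The lift has length at most $\omega/5<a$, so it stays in the rectangle $(t_1-2a,t_1)\times(0,\omega/2)$. Thus $z=P(t_2,h_2)$ with $0<h_2<h(t_2)$.

By Peano's theorem, solve $\dot k=g(t,k,\theta)$ backward from $k(t_2)=h_2$, for as long as $0<k<h$. Since $h(0)=0$, this must stop at some $t_3\ge0$. If $k(t_3)=h(t_3)$, then $\dot k(t_3)>\dot h(t_3)$, which contradicts $k<h$ just after $t_3$. Hence $k(t_3)=0$.

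By (6), $P(t,k(t))$ is a reparametrized orbit of $e^{i\theta}b$ that runs from $Z(t_3)$ to $z$ in time at most $2H$. So $Z([0,H])$ meets $\Gamma([-2H,0])$ for a fence $\Gamma$, which Step 2 excluded. ∎

### A.3 Escape from Slow States

*Proof of Lemma 2.* Call the set $A$. Put $L=\log(R/a)$ and $\vartheta=L/(4t)$, and define

$$S(x)=\vartheta\int_{[-1,2]^2}\frac{1\{\vartheta|x-y|\le\phi(y)\}}{\phi(y)\,|x-y|}\,dy.$$

Fix $x\in A$. For $\varrho\in[a,R]$, let $m(\varrho)$ be the maximum of $\phi$ on the circle $|y-x|=\varrho$. Then $m(\varrho)\le2\varrho$. A path from $x$ to distance $R$ crosses all these circles, so $\int_a^Rd\varrho/m(\varrho)\le t$. The radii with $m(\varrho)<2\vartheta\varrho$ therefore have $d\varrho/\varrho$-measure at most $2\vartheta t=L/2$.

For each remaining radius, take the arc of length $m(\varrho)$ centered at a maximum point. On this arc, $\vartheta\varrho\le m(\varrho)/2\le\phi\le m(\varrho)$. So the indicator equals 1 there, and $1/\phi$ integrates to at least 1 along the arc. In polar coordinates,

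$$S(x)\ge\vartheta L/2=L^2/(8t).$$

Let $\mathcal M$ be the Hardy–Littlewood maximal operator. Integration by parts in the radius gives $\int_{|x-y|\le\varrho}1_A(x)|x-y|^{-1}dx\le2\pi\varrho\,\mathcal M1_A(y)$. Use this with $\varrho=\phi(y)/\vartheta$, and then apply the weak $(1,1)$ inequality:

$$\frac{L^2}{8t}|A|\le\int_AS\le2\pi\int_{[-1,2]^2}\mathcal M1_A\le2\pi\int_0^1\min\Big\{9,\frac{C|A|}s\Big\}ds\le C|A|\log\frac e{|A|}.$$

Rearranging proves the claim. ∎

### A.4 Error of MBRL in the Plane

*Proof of Theorem 2.* Let $u$ be as in Lemma 1 and put $L=\log(1/u)$. Suppose first that $1\le H\le L^2$ and $L\ge L_0$, for a large universal $L_0$. Work on the event of Lemma 1. Up to time $\sigma$ we have $|X-\hat X|\le3u$.

If $\sigma<H$, put $z=Z(\sigma)$ and $\phi=|b|+u$, so that $\phi(z)\le2u$. Both $Z$ and $\hat Z$ obey the speed limit $\phi$, and points within distance $u$ are within $D$-distance 1. Hence, for $\sigma\le t\le2H$,

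$$D(z,X(t))\le t-\sigma+1,\qquad D(z,\hat X(t))\le t-\sigma+2.\tag{7}$$

Since $\phi$ is 1-Lipschitz, we also have

$$D_R(z)\ge\log\Big(1+\frac R{2u}\Big)\ge\frac12\log\frac Ru.\tag{8}$$

For $j\ge0$ define

$$L_j=2^{-j/4}L,\qquad R_j=ue^{L_j/2},\qquad t_j=3H2^{-j}.$$

If $D_{R_0}(z)>t_0$, then (7) keeps both rollouts within $R_0=\sqrt u$ of $z$ until time $H$. It remains to bound the probability of the other case.

By (8), $D_{R_j}(z)\le t_j$ implies $t_j\ge L_j/4$. This forces $2^{3j/4}\le12L$, and hence $L_j\ge L^{2/3}/3$. Take the largest $j$ with $D_{R_j}(z)\le t_j$. As $L\ge L_0$, we have

$$t_j\ge4,\qquad\log\frac{R_j}{6R_{j+1}}\ge\frac{L_j}{20}.$$

For $t\in[\sigma,\sigma+t_j/4]$, (7) gives $D(z,X(t))\le t_{j+1}<D_{R_{j+1}}(z)$. So $|X(t)-z|<R_{j+1}$. Throughout that time interval, $X$ therefore lies in the deterministic set

$$A_j=\{x\in[0,1]^2:\ \phi(x)\le3R_{j+1},\ D_{R_j/2}(x)\le2t_j\}.$$

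Lemma 2 gives $|A_j|\le C\exp(-c2^{j/2}L^2/H)$. Apply (4) and Markov's inequality, and sum over the possible $j$. Since $L^2/H\ge1$, the probability of this case is at most

$$\sum_j\frac{4K\Lambda|A_j|}{t_j}\le\frac{CK\Lambda}He^{-c_2L^2/H}$$

for a universal $c_2>0$. By (5),

$$\mathcal E_2\le e^{-H/\iota}+3\sqrt u+CK\Lambda\Big(H^3u+\frac1He^{-c_2L^2/H}\Big).\tag{9}$$

Now take $H=c_3L\sqrt\iota$, where $c_3\le\min\{1/10,1/L_0\}$ and $5c_3^2\le c_2$. We claim that $\mathcal E_2\le C\Lambda e^{-H/\iota}$, which is the theorem.

The claim is trivial if $H<\iota$. Otherwise $1\le\sqrt\iota\le c_3L$, so $L\ge L_0$ and $\iota\le H\le L^2$. Thus (9) applies, and

$$K\le He^{4H/\iota},\qquad c_2L^2/H\ge5H/\iota,\qquad H^4u+\sqrt u\le Ce^{-L/2}\le Ce^{-5H/\iota}.$$

Substituting these into (9) proves the claim. ∎

*Proof of Corollary 2.* Work on the event of Lemma 1, and suppose $\sigma<H$. Inequalities (7) and (8) hold for every $H\ge1$. They give $|X(t)-z|\le Cu$ on $[\sigma,\sigma+1]$.

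Sum (3) over the steps from $\lfloor\sigma/\Delta\rfloor$ to $\lfloor(\sigma+1)/\Delta\rfloor$, whose total duration is at least $1/2$. The position changes by at most $Cu$, and $\Delta\le u$. So the velocity coordinate $z_2$ of $z$ satisfies $\mu|z_2-v_0|\le Cu$. Thus $X$ spends a unit of time in the strip $|v-v_0|\le Cu/\mu$. By (4), this has probability at most $CK\Lambda u/\mu$.

By (5), the error is at most $e^{-H/\iota}+CK\Lambda H^3u/\mu$. Taking $H=\iota(1+\frac16\log\frac1u)$ bounds this by $C\Lambda\mu^{-1}\iota^4u^{1/6}$. ∎

### A.5 Slow Lanes and Unmixing

*Proof of Lemma 3.* **One level.** Define $\psi_L:\mathbb R\to\mathbb R$ with $\psi_L(0)=0$ as follows. Its derivative equals 1 outside $[0,1]$. On $[0,1]$, the derivative interpolates linearly between the values

$$1,\ \lambda,\ \lambda,\ M,\ 1\qquad\text{at}\qquad 0,\ w,\ 1-2w,\ 1-w,\ 1,$$

where $M=(1-2\lambda^2)/w-1-\lambda$. This choice gives $\psi_L(1)=1$. Direct calculation also gives

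$$\frac2{9w}\le M-1\le\frac1w,\qquad\psi_L'\ge\lambda\ge\frac13,\qquad\psi_L(1-2w)<\frac12.$$

Put $\psi_R(y)=1-\psi_L(1-y)$. Let $X_L=[w,w+\lambda]$ and $X_R=[1-w-\lambda,1-w]$. Choose smooth $\xi_L,\xi_R\ge0$, supported in $(0,1)$ and equal to 1 on $X_L,X_R$ respectively. We require $\xi_L+\xi_R\le1$, and $k$-th derivatives bounded by $Cw^{-k}$ for $k=1,2$. Define

$$\psi_1(x,y)=y+\xi_L(x)(\psi_L(y)-y)+\xi_R(x)(\psi_R(y)-y).$$

Then $\partial_y\psi_1\ge1/3$ and $\|\nabla^2\psi_1\|_\infty\le Cw^{-2}$. The function $\psi_1-y$ and its gradient vanish outside the open unit square.

Cut each of the rectangles $X_L\times[w,1-2w]$ and $X_R\times[2w,1-w]$ into two squares of side $\lambda$. Call these four squares the children. On child $i$, in relative coordinates, $\psi_1=o_i+\lambda^2y$ for a constant $o_i$. The four ranges have disjoint interiors. The left ones lie in $[0,1/2]$ and the right ones in $[1/2,1]$.

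**Recursion.** Let $\psi_J=\psi_1$ outside the children. On child $i$, let $\psi_J=o_i+\lambda^2\psi_{J-1}$ in relative coordinates. Values and gradients match along the boundaries. This rescaling preserves second derivatives and travel times. So $\psi=\psi_J$ has the stated regularity and satisfies items 1 and 2.

Since $\partial_y\psi>0$, each orbit is an entire level set, traversed as a graph over $x$. It therefore crosses the leaf whose lane contains its level, at the stated height.

**Travel time.** Consider an orbit that crosses a right child at relative height $y_1$; the left case is symmetric. It crosses the three vertical gaps of width $w$ in total time at most $9w$. Its level exceeds $1/2$, so over $X_L$ it moves horizontally with speed $\psi_L'$ at a height in $(1-2w,1)$.

On that interval $\psi_L'$ rises and then falls, with slopes of size at least $cw^{-2}$. Since $d(\psi_L')^2/d\psi_L=2\psi_L''$, the speed satisfies

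$$(\psi_L')^2\ge cw^{-2}\min\{\psi-\tfrac12,\ 1-\psi\}\ge cw^{-2}\lambda^2\min\{y_1,1-y_1\}.$$

Let $y_j$ be the relative height in the square of generation $j$, so that $y_J=y$. Crossing the leaf takes time 1. The total time is therefore at most

$$1+Cw\sum_{j=1}^J\big(y_j^{-1/2}+(1-y_j)^{-1/2}\big).$$

For a uniformly random lane, $y_{j-1}=o_i+\lambda^2y_j$ with $i$ uniform and independent of $y_j$. Three of the four $o_i$ are at least $\lambda^2$, and $\lambda\ge1/3$. Hence

$$\mathbb Ey_{j-1}^{-1/2}\le\tfrac94+\tfrac34\,\mathbb Ey_j^{-1/2}.$$

By induction, $\mathbb Ey_j^{-1/2}\le9+y^{-1/2}$. The same argument applies to $1-y_j$, which proves item 3. ∎

For Lemma 4 we use the following published result.

**Fact 2** (Alberti et al., 2019, in the form of Bruè and De Lellis, 2023, Theorem 4.1). *For $k\ge0$ and $t\in[0,1]$ there are smooth divergence-free fields $v_k$ and smooth mean-zero scalars $f_k$, all supported in one compact set $\mathcal K\subset(0,1)^2$, such that $\partial_tf_k+v_k\cdot\nabla f_k=0$ and $f_k(1,\cdot)=f_{k+1}(0,\cdot)$. At all times,*

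$$|\nabla v_k|\le C,\qquad|v_k|+|\partial_tv_k|\le C5^{-k},$$

$$\|f_k\|_2=1,\qquad|f_k|\le10,\qquad|\nabla f_k|\le C5^k,\qquad\|f_k\|_{\dot H^{-1}}\le C5^{-k}.$$

*Proof of Lemma 4.* For $0\le k\le n-3$, run $v_k$ backward during $[n-k-1,n-k]$. Use a fixed time change so that each stage starts and stops smoothly. This defines $F$, with the required bounds. Let $\Phi$ be its flow from time 2 to time $n$. Then $f:=f_{n-3}(1,\cdot)$ equals $f_0(0,\cdot)\circ\Phi$.

Let $g_a$ be a standard mollifier of radius $a=C'5^{-n}$. For large $C'$,

$$\int f\,(g_a*f)\le\|f\|_{\dot H^{-1}}\|\nabla g_a*f\|_2\le\tfrac12.$$

So some $h$ with $|h|\le a$ satisfies $\int f(x)\big(f(x)-f(x+h)\big)dx\ge1/2$. Since $|f|\le10$ and $f_0$ is $C$-Lipschitz,

$$\int_{\mathcal K}|\Phi(x+h)-\Phi(x)|\,dx\ge c.$$

For $n\ge n_0$, both $\Phi(x)$ and $\Phi(x+h)$ lie in a fixed compact subset of $(0,1)^2$. Thus one of their coordinates differs by at least some universal $c'>0$ on a set of measure at least $c$. After swapping the axes if necessary, it is the second coordinate. Partition its range into a bounded number of intervals of length at most $c'/3$. The pigeonhole principle gives $A\subset\mathcal K$ and $U,V$ with $\Phi(A)\subset[0,1]\times U$ and $\Phi(A+h)\subset[0,1]\times V$.

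Finally, set $\hat F=F+\varphi(t)\xi(x)h$. Here $\varphi\ge0$ is smooth, supported in $[1,2]$, with integral 1. The function $\xi$ is a fixed smooth cutoff in $(0,1)^2$ that equals 1 near $\mathcal K$. The flow of $\hat F$ translates $A$ by $h$ and then applies $\Phi$. ∎

### A.6 Lower Bounds for MBRL

The next fact lets us build examples without normalizing them.

**Fact 3.** *Let $d\in\{2,3\}$ and $T,\hat T:\mathbb R^d\to\mathbb R^d$. Suppose that:*

1. *The displacements $T-\mathrm{id}$ and $\hat T-\mathrm{id}$ are bounded by $\Delta/2$ and are $\Delta/2$-Lipschitz, and $|T-\hat T|\le\epsilon\Delta$.*
2. *The orbits of both maps from a measure $\nu$ of mass at most 1 stay in $[-Q,Q]^d$, where $Q\ge1$. The $T$-occupancy measure of $\nu$ has density at most 2.*
3. *A 1-Lipschitz reward $r:\mathbb R^d\to[0,1]$ vanishes on these $T$-orbits, and is at least $r_0$ on the $\hat T$-orbit of $s$ from physical time $t(s)$ onward.*

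*Then $\mathcal E_d\ge c\,r_0\,Q^{-4}\int e^{-2t(s)/\iota}\,d\nu(s)$.*

*Proof.* Multiply both displacements and $r/2$ by a 1-Lipschitz cutoff that equals 1 on $[-Q,Q]^d$ and 0 outside $[-2Q,2Q]^d$. Shrink the larger cube onto $[0,1/2]^d$. Divide the reward by $8Q$ and the mass of $\nu$ by $(8Q)^d$. Spread the remaining initial mass uniformly over the rest of $[0,1]^d$, where it never moves and earns no reward.

Assumption 1 now holds, and the real return is zero. The bound follows from $(1-\gamma)\sum_{k\Delta\ge t}\gamma^k\ge\frac12e^{-2t/\iota}$. ∎

*Proof of Theorem 3.* Fix a small universal $\kappa_0\le c_*$. We use the following consequence of Grönwall's inequality. If a field is bounded by $C\kappa_0$ and is $C\kappa_0$-Lipschitz, then the displacement of its time-$\Delta$ map has size and Lipschitz constant at most $C\kappa_0\Delta$. If two such fields differ by at most $\epsilon/2$, their time-$\Delta$ maps differ by at most $\epsilon\Delta$.

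**The planar flow.** Apply Lemma 3 with $w=1/(9\sqrt\iota)$. We will choose $J$, a speed $\kappa\in[\kappa_0/(9\iota),\kappa_0/\iota]$ and an interval $U\subset[c_*,1-c_*]$ below. On each leaf, in relative coordinates, define a braking factor

$$\chi=\min\big\{1,\ \operatorname{dist}\big((x,y),\{\tfrac12\}\times U\big)/c_*\big\}.$$

Outside the leaves, put $\chi=\min\{1,(3-x)_+\}$. The field $\kappa\chi\nabla^\perp\psi$ is bounded by $C\kappa_0$ and is $C\kappa_0$-Lipschitz. Indeed, $\kappa w^{-2}\le81\kappa_0$, and on a leaf the factor $\lambda^J$ in the speed cancels the factor $\lambda^{-J}$ in $\nabla\chi$. Let $T_0$ be the time-$\Delta$ map of this field.

An orbit entering a lane at a relative height in $U$ never passes the middle of its leaf. An orbit whose relative height is at distance at least $c_*$ from $U$ is not braked. It reaches $x=2$ and then remains in $2\le x\le3$. We use the reward $r=\min\{1,(x-1)_+\}$.

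We also need a density bound for orbits of the first kind that start in the strip $-\kappa\Delta<x\le0$. Successive images of this strip under $T_0$ are disjoint, because each orbit crosses $x=0$ only once. Since $\nabla^\perp\psi$ is divergence-free, the flow preserves the measure $\chi^{-1}dx\,dy$ on $\{\chi>0\}$. Along these orbits $|\dot\chi|\le\kappa\chi/c_*\le\chi/\iota$. So in $k$ steps a density grows by a factor of at most $e^{k\Delta/\iota}\le\gamma^{-k}$. Consequently,

$$\text{initial density at most }\iota/\Delta=(1-\gamma)^{-1}\quad\Longrightarrow\quad\text{occupancy density at most }1.\tag{10}$$

**(a)** Take $J=\lceil\log_2(1/\epsilon)\rceil$, $\kappa=\kappa_0/\iota$ and $U=[1/3,2/3]$. Let $T=T_0$. Define $\hat T$ in the same way, but with $\chi=1$ on the leaves. The two fields differ by at most $\kappa\lambda^J\le\epsilon/2$.

Let $\nu$ have density $\iota/\Delta$ on the points of the strip whose relative height in a lane belongs to $U$. Its mass is $\iota\kappa(4\lambda^2)^J/3$, which lies between $ce^{-12wJ}$ and 1. Bound (10) applies.

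By Lemma 3, the model's mean arrival time at $x=2$ is at most $C\iota(1+wJ)$. Fact 3 with $Q=3$ and Jensen's inequality give

$$\mathcal E_2\ge ce^{-CwJ}\ge c\,\epsilon^{C/\sqrt\iota}.$$

**(b)** Apply Lemma 4 with $n=n_0+\lceil\log_5(1/\epsilon)\rceil$, and use its interval $U$ in $\chi$. Since $\lambda^2\ge1/9$, we can choose $J$ and $\kappa$ so that

$$\delta:=\lambda^{2J}=\kappa\Delta.$$

A lane is now exactly one step wide. Put $N=\lceil n/(\kappa_0\Delta)\rceil$. For each lane $I$ and $0\le k\le N$, define the square cell

$$S_{k,I}=[(k-N-1)\delta,\ (k-N)\delta]\times I.$$

For $k<N$, the map $T_0$ translates $S_{k,I}$ onto $S_{k+1,I}$.

Define $\Psi$ on $S_{k,I}$, for $k<N$, as the flow of $F$ from time $k\kappa_0\Delta$ to time $(k+1)\kappa_0\Delta$, in relative coordinates. Let $\Psi$ be the identity elsewhere. Define $\hat\Psi$ from $\hat F$ in the same way, and set

$$T=T_0\circ\Psi,\qquad\hat T=T_0\circ\hat\Psi.$$

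The displacements of $\Psi$ and $\hat\Psi$ vanish on the cell boundaries. They are therefore globally $C\kappa_0\Delta$-Lipschitz, and they are bounded by $C\kappa_0\Delta$. Also $|T-\hat T|\le C\kappa_0\Delta5^{-n}\le\epsilon\Delta$. So item 1 of Fact 3 holds.

Let $\nu$ have density $\iota/\Delta$ on the copy of $A$ in every $S_{0,I}$. Its mass is $\iota\kappa(4\lambda^2)^J|A|$, again between $ce^{-12wJ}$ and 1. For $N$ steps the real mass moves through distinct cells by area-preserving maps. It then lies in the strip $-\kappa\Delta<x\le0$, at relative heights in $U$. By (10), its occupancy density is at most 1, and it earns no reward.

The model mass reaches the same strip at relative heights in $V$, so it is not braked. Under the normalized $\nu$, the lane is uniform and independent of the relative height. By Lemma 3, the mean arrival time at $x=2$ is at most $Cn+C\iota(1+wJ)$.

All orbits stay in $[-Q,Q]^2$ with $Q=3+n/\iota$. Fact 3 and Jensen's inequality give

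$$\mathcal E_2\ge c\exp(-Cn/\iota-CwJ).$$

Finally, $J\le C\log(\iota/\Delta)$ and $(\log\iota)/\sqrt\iota\le1$. Hence $wJ\le C+C\log(1/\Delta)/\sqrt\iota$, which proves (b).

**(c)** It suffices to treat $d=3$, since further coordinates can be uniform and motionless. Take $n,F,\hat F$ as in (b). For $t\ge0$, define the clock

$$z(t)=1-e^{-t/\iota}+\frac1{1+5^{n-t}}.$$

It increases to 2 and satisfies

$$\iota^{-1}e^{-t/\iota}\le\dot z\le2,\qquad|\ddot z|\le2\dot z,\qquad\dot z\ge\tfrac14\,5^{t-n}\ \text{ for }t\le n.$$

At the state $(x,z(t))\in\mathbb R^2\times\mathbb R$, let the real field be $\kappa_0(F(t,x),\dot z(t))$. Extend it continuously so that it is constant in $z$ below $z(0)$ and above 2. Its $z$-derivative is $\kappa_0(\partial_tF,\ddot z)/\dot z$, so the field is bounded by $C\kappa_0$ and is $C\kappa_0$-Lipschitz. Define the model field from $\hat F$ in the same way. The two differ by at most $\epsilon/2$. Let $T,\hat T$ be their time-$\Delta$ maps.

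In the coordinates $(x,t)$, take $\nu=\Delta^{-1}dx\,dt$ on $A\times[0,\kappa_0\Delta)$. Its mass is $\kappa_0|A|$. Each real step preserves $dx\,dt$ and advances $t$ by $\kappa_0\Delta$. On the slab reached at step $k$, the occupancy density in $(x,z)$ is therefore at most

$$\frac{\gamma^k}{\iota\,\dot z(t)}\le\gamma^ke^{t/\iota}\le2.$$

Use the reward

$$r(x,z)=\tfrac12\min\{1,\operatorname{dist}(x_2,U)\}\,\min\{1,(z-z(n))_+\}.$$

It vanishes on real orbits. Since $z(n+1)-z(n)\ge1/3$, it is at least $c_*/6$ on model orbits from physical time $(n+1)/\kappa_0$ onward. Fact 3 with $Q=2$ gives $\mathcal E_3\ge ce^{-Cn/\iota}\ge c\,\epsilon^{C/\iota}$. ∎

### A.7 The Sharp Error and the Certified Horizon

*Proof of Theorem 1.* For $d\ge3$, combine Fact 1 with Theorem 3(c). For $d=2$, the upper bound is the geometric mean of Fact 1 and Theorem 2. The lower bound follows from Theorem 3(a) when $\Delta\le\epsilon$ and from Theorem 3(b) when $\Delta>\epsilon$, because $\max\{\epsilon,\Delta\}\ge(\epsilon+\Delta)/2$. ∎

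*Proof of Corollary 1.* Put $\iota_0=\log\frac1\epsilon+\log^2\frac1{\epsilon+\Delta}$, and note that $\iota_0\ge\log2$. If $\iota\ge\iota_0$, then $G\ge e^{-2}$, so $\mathcal E_2$ is at least a positive universal constant. If $\iota\le\iota_0/(2k^2)$ with $k\ge1$, then $G\le e^{-k}$, so $\mathcal E_2\le C\Lambda e^{-ck}$. This is below the tolerance for large $k$. The case $d\ge3$ is the same, with $\epsilon^{1/\iota}$ in place of $G$ and $\iota_0=\log\frac1\epsilon$. ∎
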